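# A financial market with singular drift and distributed execution delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Black–Scholes market whose drift contains a multiple of Brownian local time. Such a market has an arbitrage, and Agram & Øksendal found that a constant delay makes the optimal logarithmic utility finite. We ask what happens if the execution of each order is instead spread over time according to a probability law $\rho$. Orders may have any sign and size, they cannot be cancelled, and wealth is evaluated after all of them have been executed.

We show that the answer is determined by the inner factor $I$ of the Laplace transform of $\rho$. If $\int I(\xi^2/2)^2d\xi<\infty$, the value is finite and explicit, and there is no unbounded profit with bounded risk. Otherwise the trader can approximate the undelayed arbitrage arbitrarily well. Thus a gamma or lognormal delay, or a uniform delay on $(0,D)$, gives no protection however large its mean, while a Beta$(a,b)$ delay protects the market if and only if $a-b>1/4$. We also obtain the criterion for a finite value when the local time is that of a Lévy process, under an integrability condition on its exponent.

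## 1 Introduction

A drift which is singular with respect to Lebesgue measure creates arbitrage, because a trader can hold the asset only on the null set of times where that drift acts. See Karatzas & Shreve [KS, Appendix B], and Jarrow & Protter [JP], who relate such drifts to the actions of a large trader. Agram & Øksendal [AØ] modelled the singular term by a local time and delayed the trader's information by a constant $\theta>0$. In the Brownian case they found a logarithmic value of order $\theta^{-1/2}$.

A constant delay in information is essentially the same as a constant delay in execution. But execution delays fluctuate, and some trading venues randomize them on purpose. This leads to our question: *which delay distributions remove the local time arbitrage?*

Markets with delayed information have been studied by Cuchiero *et al* [CKT] and, in Gaussian models, by Dolinsky [D1, D2]. For control problems with distributed delay see Gozzi & Masiero [GoM] and Guatteri & Masiero [GuM]. For execution with random latency see Cartea & Sánchez-Betancourt [CS] and Bergault *et al* [BHS]. Budish *et al* [BCS] point out that random delays encourage traders to send redundant messages. To our knowledge, the question above has not been considered.

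Our model is as follows. Let $B$ and $Y$ be standard Brownian motions with respect to a filtration $\mathbb F$ satisfying the usual conditions. Their dependence is arbitrary, and $Y=B$ is allowed. Fix $y\in\mathbb R$, put $Z=Y-y$, and let $L$ be the local time of $Y$ at $y$. There are two assets:

* A risk free asset with price $1$.
* A risky asset with price given by
$$dS(t)=S(t)\big[1_{[0,T]}(t)(\mu\,dt+\alpha\,dL_t)+\sigma\,dB(t)\big],\qquad t\ge0.\tag{1.1}$$

Here $\mu\in\mathbb R$ and $\alpha,\sigma,T>0$ are constants. The excess return ends at time $T$, but positions held after $T$ still carry risk.

The trader chooses a target $v(t)$ for the fraction of wealth in the risky asset. We call $v$ *admissible*, and write $v\in\mathcal A$, if it is bounded, adapted, left-continuous with right limits, and zero outside some deterministic interval $(0,T_v]$. Each change of the target is an order. It takes effect gradually, according to a probability measure $\rho$ on $[0,\infty)$, so the actual portfolio is
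$$u(t)=\int_{[0,\infty)}v(t-s)\,\rho(ds).\tag{1.2}$$
This is the limit obtained when orders are split into many small pieces with independent delays of law $\rho$. As in [AØ], the rebalancing needed to maintain the fraction $u$ is instantaneous. Starting from $1$, the wealth $X=X^v$ satisfies, for $0\le t\le\infty$,
$$\ln X(t)=\int_0^{t\wedge T}u\,(\mu\,ds+\alpha\,dL_s)+\sigma\int_0^tu\,dB-\frac{\sigma^2}2\int_0^tu^2ds.\tag{1.3}$$
The classical arbitrage is $u=(K/\alpha)1_{\{Z=0\}}$ with $K>0$, which gives $X(t)=\exp(KL_{t\wedge T})$.

**Problem 1.1.** Find
$$V=\sup_{v\in\mathcal A}J(v),\qquad J(v)=\mathbb E[\ln X^v(\infty)].$$
Decide also whether there is *no unbounded profit with bounded risk* (NUPBR, cf. [KK]), meaning that $\{X^v(\infty):v\in\mathcal A\}$ is bounded in probability.

Let $\hat\rho(z)=\int e^{-zs}\rho(ds)$, and let $\hat\rho=IO$ be its inner–outer factorization in the right half-plane (see the Appendix). For $\lambda>0$,
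$$I(\lambda)=\frac{\hat\rho(\lambda)}{O(\lambda)},\qquad O(\lambda)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{\lambda\ln|\hat\rho(i\omega)|}{\lambda^2+\omega^2}\,d\omega\Big).\tag{1.4}$$
We define the *effective delay* $\theta_*\ge0$ by
$$\int_{\mathbb R}I(\xi^2/2)^2\,d\xi=\sqrt{\pi/\theta_*},\tag{1.5}$$
with $\theta_*=0$ if the integral diverges. A constant delay $\theta$ has $I(z)=e^{-\theta z}$ and $\theta_*=\theta$.

We prove the following.

* If $\theta_*>0$, then NUPBR holds and $V$ is finite and explicit (Section 3).
* If $\theta_*=0$, then $\exp(KL_{t\wedge T})$ is a limit of admissible wealth processes for every $K>0$. So NUPBR fails and $V=\infty$ (Section 4).
* For infinitely divisible laws and for nonincreasing densities, $\theta_*$ is just the smallest possible delay. For Beta$(a,b)$ laws, $\theta_*>0$ exactly when $a-b>1/4$. Hence protection does not require a minimum delay, and a stochastically longer delay can destroy it (Section 5).
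* Let $Y$ instead be a Lévy process with exponent $\Psi$, such that $\int(1+\operatorname{Re}\Psi)^{-1}d\xi<\infty$ and $\mathbb E[L_T]>0$. Then $V<\infty$ if and only if $I\circ\Psi\in L^2(\mathbb R)$ (Section 6).

The idea that outer factors can be inverted approximately, while inner factors limit performance, is classical in linear control. See Kwakernaak & Sivan [KwS] and Chen *et al* [CQT]. It does not by itself solve Problem 1.1, because it describes portfolios up to $L^2(dt)$-approximation, and $\int u\,dL$ is not continuous in that norm. Our main tool for overcoming this is a Tanaka-type formula with pathwise bounds, Lemma 3.1.

**Remark 1.2.** Unlike [AØ], we include neither consumption nor jumps in the price. One may also read $v$ and $u$ as numbers of shares in the arithmetic version of (1.1). Then $J$ is the expected gain minus half its expected quadratic variation.

## 2 Preliminaries

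We write $C$ for absolute constants and $c$ for constants which may depend on the data of the model. The norm of $L^2(\mathbb R_+)$ or $L^2(\mathbb R)$ is $\|\cdot\|$. We let $\mathbb L$ be the Hilbert space of predictable processes with $\|w\|_{\mathbb L}^2=\mathbb E\|w\|^2<\infty$.

### 2.1 Causal filters

Let $\mathcal H$ be the set of bounded analytic functions on $\mathbb C_+=\{\operatorname{Re}z>0\}$ which are real on $(0,\infty)$. A hat denotes the Laplace transform. For $F\in\mathcal H$ define $\mathcal T_F$ on $L^2(\mathbb R_+)$ by $\widehat{\mathcal T_Ff}=F\hat f$.

This operator has norm at most $\|F\|_\infty$, and $\mathcal T_I$ is an isometry. It commutes with right shifts, so $\mathcal T_Ff$ on $[0,t]$ depends only on $f$ on $[0,t]$. The processes
$$\zeta f(t-t_0)1_{\{t>t_0\}},\qquad f\in L^2(\mathbb R_+),\quad\zeta\text{ bounded and }\mathcal F_{t_0}\text{-measurable},\tag{2.1}$$
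span a dense subspace of $\mathbb L$. Hence $\mathcal T_F$, applied pathwise, maps $\mathbb L$ into itself. We can write (1.2) as
$$u=\mathcal T_Iw,\qquad w=\mathcal T_Ov,\qquad\|u\|=\|w\|.\tag{2.2}$$

**Lemma 2.1.** *(i) There are compactly supported $f_j\in L^2(\mathbb R_+)$ such that $F_j=\hat\rho\hat f_j$ satisfies $\|F_j\|_\infty\le2$ and $F_j\to I$ pointwise on $\mathbb C_+$.*

*(ii) The set $\{\mathcal T_Ov:v\in\mathcal A\}$ is dense in $\mathbb L$.*

Proof. (i) The function $q_j(\omega)=1/\max(1/j,|\hat\rho(i\omega)|)$ is even and uniformly continuous, with values in $[1,j]$. Let $Q_j$ be the outer function with modulus $q_j$. Then $OQ_j$ is outer with modulus $\min(j|\hat\rho|,1)$. By (7.1) and dominated convergence, $OQ_j\to1$ pointwise.

Put $h_j=\mathcal T_{Q_j}(j1_{[0,1/j]})$. Then $|\hat h_j(i\omega)|\le q_j(\omega)$ and $\hat\rho\hat h_j\to I$ pointwise. Let $f_j(t)=(1-t/n)^+h_j(t)$. On the imaginary axis, $\hat f_j$ is the convolution of $\hat h_j$ with a Fejér kernel. Since $q_j$ is bounded and uniformly continuous, for large $n=n(j)$ we have $|\hat f_j(i\omega)|\le q_j(\omega)+1$ for all $\omega$, and also $\|f_j-h_j\|\le1/j$. These two bounds give (i).

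(ii) By Beurling's theorem, $\mathcal T_O$ maps $C_c(0,\infty)$ onto a dense subspace of $L^2(\mathbb R_+)$. For $f\in C_c(0,\infty)$ the process (2.1) is admissible, and $\mathcal T_O$ acts on it by replacing $f$ with $\mathcal T_Of$. □

We will need to keep track of orders which are still pending. For $F\in\mathcal H$, $w\in\mathbb L$, $u=\mathcal T_Fw$ and $z\in\mathbb C_+$, put
$$\Phi_s(z)=\int_0^\infty e^{-zr}\big[u(s+r)-F(z)w(s+r)\big]dr.\tag{2.3}$$
By the definition of $\mathcal T_F$ and shift invariance, the part $w1_{(s,\infty)}$ of $w$ contributes nothing to (2.3). Therefore
$$\Phi_s(z)=\int_0^\infty e^{-zr}\bar u_s(r)\,dr,\qquad\bar u_s(r)=\mathcal T_F(w1_{[0,s]})(s+r).\tag{2.4}$$
In particular $\Phi(z)$ is *adapted*, and $\|\bar u_s\|\le\|F\|_\infty\|w\|$. By (2.3) it is absolutely continuous in $s$, with
$$\partial_s\Phi_s(z)=z\Phi_s(z)-u(s)+F(z)w(s),\qquad\Phi_0(z)=0.\tag{2.5}$$
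This device is in the spirit of Artstein's reduction of systems with delayed controls [A].

### 2.2 Local time and filtered heat kernels

Let $L^x_t$ be the jointly continuous local time of $Z$ at $x$, so that $L=L^0$. For $t\le T$ and all $x$,
$$\mathbb E[L_t^x]\le\sqrt{2t/\pi},\qquad\mathbb E|L^x_t-L_t|\le c|x|^{1/2}.\tag{2.6}$$
For $|x|\ge1$ the second bound follows from the first. For $|x|\le1$ it follows from Tanaka's formula, which gives the bound $4|x|+2(|x|\sqrt{2T/\pi})^{1/2}$.

Let $p_r$ be the $N(0,r)$ density. If $u$ is bounded and left-continuous with right limits, then
$$\int_0^tu\,p_\varepsilon(Z)\,ds\to\int_0^tu\,dL\quad\text{a.s. and in }L^1(P),\text{ as }\varepsilon\to0.\tag{2.7}$$
Indeed, the measures $p_\varepsilon(Z)ds$ converge weakly to the atomless measure $dL$, their masses converge in $L^1(P)$, and $u$ has only countably many discontinuities.

For $F\in\mathcal H$ and $r>0$ define
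$$g^F_r(x)=\frac1\pi\int_0^\infty\cos(\xi x)\,e^{-r\xi^2/2}F(\xi^2/2)\,d\xi.$$
Thus $g_r^1=p_r$. As $r\to0$, $g^F_r$ converges to the tempered distribution $g^F$ with Fourier transform $F(\xi^2/2)$.

**Lemma 2.2.** *Let $\|F\|_\infty\le2$. For $r>0$ and $x\ne0$,*
$$|g^F_r(x)|\le C\min(r^{-1/2},|x|^{-1}),\qquad|\partial_rg_r^F(x)|\le Cr^{-3/2},\qquad|\partial_xg^F_r(x)|\le C\min(x^{-2},|x|r^{-3/2}).$$
*The limit $g_0^F(x)=\lim_{r\to0}g^F_r(x)$ exists for $x\neq0$ and represents $g^F$ away from the origin. If $\|F_j\|_\infty\le2$ and $F_j\to F$ pointwise, then $g^{F_j}\to g^F$ as distributions and $g_0^{F_j}(x)\to g^F_0(x)$ for $x\ne0$.*

Proof. The bounds involving $r$ follow by taking absolute values under the integral and using $|\sin\xi x|\le\xi|x|$.

For the others we may assume $x>0$. Write $\cos\xi x=\operatorname{Re}e^{i\xi x}$. The function $F(\xi^2/2)$ is bounded and analytic for $|\arg\xi|<\pi/4$, so the Gaussian factor lets us move the integration to the ray $\arg\xi=\pi/8$. There the integrand has modulus at most $2e^{-|\xi|x\sin(\pi/8)}$. This gives $C/x$, and $C/x^2$ after differentiation in $x$. The remaining statements follow by dominated convergence. □

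## 3 Optimal portfolio when the effective delay is positive

We begin with an auxiliary result which is valid for every filter. It says that, up to controlled errors, the filter can be moved from the portfolio to the delta function.

**Lemma 3.1.** *Let $F\in\mathcal H$, $\|F\|_\infty\le2$, $w\in\mathbb L$ and $u=\mathcal T_Fw$. For all $t,\varepsilon>0$,*
$$\int_0^tu\,p_\varepsilon(Z)\,ds=\int_0^tw\,g^F_\varepsilon(Z)\,ds+\int_0^tH\,dY+R,\tag{3.1}$$
*where $H$ is predictable and, almost surely,*
$$\|H\|\le C\|w\|,\qquad|R|\le C\,\Gamma_t\|w\|,\qquad\Gamma_t^2:=1+\ln^+\frac{t}{Z(t)^2}.$$
*Moreover $\mathbb E[\Gamma_t^2]\le C$.*

Proof. Fix $\xi>0$ and put $\lambda=\xi^2/2$. By (2.5) and the Itô formula for $\Phi_s(\lambda)\cos(\xi Z(s))$,
$$\int_0^t[u-F(\lambda)w]\cos(\xi Z)\,ds=-\Phi_t(\lambda)\cos(\xi Z(t))-\int_0^t\Phi_s(\lambda)\,\xi\sin(\xi Z)\,dY.\tag{3.2}$$
We integrate this over $\xi>0$ against $n(\xi)=\pi^{-1}(e^{-\varepsilon\lambda}-e^{-(\varepsilon+t)\lambda})$. The integral (2.3), taken with absolute values, is at most $4\|w\|/\xi$. Since $n(\xi)$ and $n(\xi)/\xi$ are integrable, the ordinary and stochastic Fubini theorems apply.

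Put $k^F_r=g^F_{r+\varepsilon}-g^F_{r+\varepsilon+t}$ and
$$\Pi_s(x)=\int_0^\infty\Phi_s(\xi^2/2)\cos(\xi x)\,n(\xi)\,d\xi=\int_0^\infty\big[u(s+r)k_r^1(x)-w(s+r)k^F_r(x)\big]dr.\tag{3.3}$$
Then (3.2) yields (3.1) with
$$H(s)=\partial_x\Pi_s(Z(s)),\qquad R=-\Pi_t(Z(t))+\int_0^t\big[u\,p_{\varepsilon+t}(Z)-w\,g^F_{\varepsilon+t}(Z)\big]ds.$$
The first expression in (3.3) shows that $H$ is continuous and adapted. We use the second for the estimates.

For $x\neq0$, Lemma 2.2 bounds $|\partial_xk^1_r(x)|$ and $|\partial_xk^F_r(x)|$ by $C\min(x^{-2},|x|r^{-3/2})$. This minimum is nonincreasing in $r$, and its integral over $r>0$ equals $3$ for every $x$. At $x=0$ both derivatives vanish. Hence
$$|H(s)|\le C\big(\mathcal Mu(s)+\mathcal Mw(s)\big),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. The maximal inequality gives $\|H\|\le C\|w\|$.

By Lemma 2.2 again,
$$\int_0^\infty k^F_r(x)^2dr\le C\int_0^t\min(r^{-1},x^{-2})\,dr+C\int_t^\infty t^2r^{-3}dr\le C\big(1+\ln^+(t/x^2)\big),$$
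and likewise for $k^1$. So $|\Pi_t(Z(t))|\le C\Gamma_t\|w\|$. The other term of $R$ is at most $Ct^{-1/2}\int_0^t(|u|+|w|)ds\le C\|w\|$.

Finally, $Z(t)/\sqrt t$ has a density bounded by $1$, so $\mathbb E[\Gamma_t^2]\le C$. □

Let $m$ be the locally square integrable function which agrees with $\mathcal T_I1_{[0,t]}$ on $[0,t]$ for every $t$. Its Laplace transform is $I(z)/z$. For $x\ne0$ put
$$G(t,x)=m(t)p_t(x)-\int_0^tm(r)\,\partial_rp_r(x)\,dr.\tag{3.4}$$

**Theorem 3.2 (Value and optimal portfolio).** *Suppose $\theta_*>0$. Then*
$$\Lambda(t)=1_{[0,T]}(t)\big[\mu\,m(T-t)+\alpha\,G(T-t,Z(t))\big]$$
*belongs to $\mathbb L$, and*
$$V=\frac1{2\sigma^2}\,\mathbb E\int_0^T\Lambda(t)^2dt<\infty.$$
*A sequence in $\mathcal A$ is maximizing if and only if its portfolios converge in $\mathbb L$ to $u^*=\sigma^{-2}\mathcal T_I\Lambda$. If $\mu=0$, then*
$$V\sim\frac{\alpha^2}{4\pi\sigma^2}\sqrt{\frac{2T}{\theta_*}}\qquad\text{as }T\to\infty.\tag{3.5}$$

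Proof. Define $G_\varepsilon$ by (3.4) with $p_{\,\cdot+\varepsilon}$ in place of $p$. Put $\gamma_\varepsilon(t)=1_{[0,T]}(t)G_\varepsilon(T-t,Z(t))$, which belongs to $\mathbb L$. We claim that for all $w\in\mathbb L$ and $u=\mathcal T_Iw$,
$$\mathbb E\int_0^Tu\,dt=\mathbb E\int_0^Tw(t)\,m(T-t)\,dt,\qquad\mathbb E\int_0^Tu\,p_\varepsilon(Z)\,dt=\mathbb E\int_0^Tw\,\gamma_\varepsilon\,dt.\tag{3.6}$$
By causality and continuity it suffices to take $w=\zeta1_{(t_0,T]}$, with $\zeta$ bounded and $\mathcal F_{t_0}$-measurable. Then $u(t)=\zeta m(t-t_0)$ on $(t_0,T]$, and the first identity is clear. After conditioning on $\mathcal F_{t_0}$, the second reduces to
$$\int_0^hm(r)\,p_{r+\varepsilon}(x)\,dr=\int_0^hG_{\varepsilon+s}(h-s,x)\,ds,\qquad h=T-t_0.$$
By Fubini's theorem the right side equals $p_{h+\varepsilon}(x)\int_0^hm\,dr-\int_0^hm(r)[p_{h+\varepsilon}(x)-p_{r+\varepsilon}(x)]dr$. This proves (3.6).

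Take expectations in (3.1) with $F=I$ and $t=T$, and compare with (3.6). Since $w$ is arbitrary and $\mathbb E|R|\le C\|w\|_{\mathbb L}$, we get
$$\|\gamma_\varepsilon-1_{[0,T]}g^I_\varepsilon(Z)\|_{\mathbb L}\le C.\tag{3.7}$$
By (1.5) and Plancherel's theorem, $\|g^I\|^2=(4\pi\theta_*)^{-1/2}$ and $g^I_\varepsilon\to g^I$ in $L^2(\mathbb R)$. By (2.6) and the occupation formula, $1_{[0,T]}g^I_\varepsilon(Z)$ converges in $\mathbb L$. So $\gamma_\varepsilon$ is bounded in $\mathbb L$. It converges a.e. to $\gamma(t)=1_{[0,T]}(t)G(T-t,Z(t))$. Hence $\gamma\in\mathbb L$, the convergence is weak in $\mathbb L$, and (3.7) passes to the limit.

Now let $v\in\mathcal A$ and $w=\mathcal T_Ov$. By (2.2), (2.7) and (3.6),
$$J(v)=\mathbb E\int_0^Tw\Lambda\,dt-\frac{\sigma^2}2\|w\|_{\mathbb L}^2=\frac{\|\Lambda\|_{\mathbb L}^2}{2\sigma^2}-\frac{\sigma^2}2\|w-\sigma^{-2}\Lambda\|_{\mathbb L}^2.$$
The last norm equals $\|u-u^*\|_{\mathbb L}$, and its infimum is $0$ by Lemma 2.1(ii).

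Finally, dominated convergence gives
$$\mathbb E\int_0^Tg^I(Z)^2dt=\int g^I(x)^2\,\mathbb E[L_T^x]\,dx\sim\|g^I\|^2\sqrt{2T/\pi}.$$
The constant in (3.7) does not depend on $T$, so (3.5) follows. □

**Remark 3.3.** For a constant delay $\theta$ we have $m=1_{(\theta,\infty)}$ and $G(t,x)=m(t)p_\theta(x)$. So $u^*(t)=\sigma^{-2}[\mu+\alpha p_\theta(Z(t-\theta))]$ on $(\theta,T)$, which is the portfolio of [AØ]. Our trader, unlike theirs, holds nothing before time $\theta$. For $y=0$ this restriction is needed for a finite value, since $p_t(0)^2$ is not integrable at $t=0$.

A bound on expected logarithms need not imply boundedness in probability. We obtain the latter from the pathwise form of Lemma 3.1.

**Theorem 3.4.** *Suppose $\theta_*>0$. There are a constant $\beta>0$ and a finite random variable $\Xi$ such that*
$$\mathbb E\big[(e^{-\Xi}X^v(\infty))^\beta\big]\le1\qquad\text{for all }v\in\mathcal A.$$
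*In particular, NUPBR holds.*

Proof. Let $X_\varepsilon$ be given by (1.3) with $p_\varepsilon(Z)ds$ in place of $dL$. Apply Lemma 3.1 with $F=I$, $w=\mathcal T_Ov$ and $t=T$. Since $\int_0^Tg^I_\varepsilon(Z)^2ds\le\|g^I\|^2\sup_xL_T^x$, we get
$$\ln X_\varepsilon(\infty)\le\Xi_0\|w\|+M(\infty)-\frac{\sigma^2}2\|w\|^2,$$
where
$$\Xi_0=|\mu|\sqrt T+\alpha\|g^I\|\big(\sup_xL^x_T\big)^{1/2}+\alpha C\Gamma_T,\qquad M(t)=\sigma\int_0^tu\,dB+\alpha\int_0^{t\wedge T}H\,dY.$$
We have $\langle M\rangle_\infty\le c_1\|w\|^2$ with $c_1=2\sigma^2+2\alpha^2C^2$. Put $\Xi=\Xi_0^2/\sigma^2$ and $\beta=\sigma^2/(2c_1)$, which depend on neither $v$ nor $\varepsilon$. Since $\Xi_0\|w\|\le\Xi+\sigma^2\|w\|^2/4$,
$$\beta\big(\ln X_\varepsilon(\infty)-\Xi\big)\le\beta M(\infty)-\frac{\beta^2}2\langle M\rangle_\infty.$$
The exponential of the right side has expectation at most $1$. Let $\varepsilon\to0$, using (2.7) and Fatou's lemma. □

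## 4 The case when the effective delay is 0

We first construct trading signals which collect local time at almost no risk. For $\phi\in C_c^\infty(\mathbb R)$ put
$$N_F(\phi)=\|\phi\|+\int_{\mathbb R}|\phi(x)\,g_0^F(x)|\,|x|^{1/2}dx.$$
This is finite by Lemma 2.2.

**Lemma 4.1.** *Let $F\in\mathcal H$, $\|F\|_\infty\le2$ and $\int F(\xi^2/2)^2d\xi=\infty$. Then the functional $\phi\mapsto\langle g^F,\phi\rangle$ is unbounded with respect to $N_F$.*

Proof. Suppose it is bounded. The Hahn–Banach theorem in $L^2\oplus L^1$ gives $h_1\in L^2$ and $h_2\in L^\infty$ such that
$$g^F=h_1+h_2|x|^{1/2}g_0^F$$
as distributions on $\mathbb R$. The right side is locally integrable. So $g^F$ is a function, and it must equal $g_0^F$ a.e.

Near the origin $|h_2||x|^{1/2}\le1/2$, and there $|g_0^F|\le2|h_1|$. Elsewhere we use $|g^F_0(x)|\le C/|x|$. Thus $g^F\in L^2(\mathbb R)$, which contradicts Plancherel's theorem. □

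**Lemma 4.2.** *Let $f_j\in L^2(\mathbb R_+)$ have compact support. Suppose that $F_j=\hat\rho\hat f_j$ satisfies $\|F_j\|_\infty\le2$ and converges pointwise to a function $F$ as in Lemma 4.1. Then for each $K>0$ there are $v_n\in\mathcal A$, each of the form $f_j*(1_{[0,T]}\phi(Z))$ with $\phi\in C_c^\infty(\mathbb R)$, whose portfolios and wealth processes satisfy*
$$\|u_n\|_{\mathbb L}\to0,\qquad\sup_{0\le t\le\infty}\mathbb E\big|\ln X_n(t)-KL_{t\wedge T}\big|\to0.\tag{4.1}$$

Proof. Let $0<\delta<1$. By Lemma 4.1 choose $\phi$ with $\alpha\langle g^F,\phi\rangle=K$ and $N_F(\phi)<\delta$. By Lemma 2.2 and dominated convergence choose $j$ with
$$|\alpha\langle g^{F_j},\phi\rangle-K|<\delta,\qquad N_{F_j}(\phi)<\delta.$$
Put $w=1_{[0,T]}\phi(Z)$ and $v=f_j*w$. Then $v$ is continuous and admissible, and its portfolio is $u=\mathcal T_{F_j}w$. By (2.6), $\|u\|_{\mathbb L}\le2\|w\|_{\mathbb L}\le c\delta$.

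For $0<t\le T$ the occupation formula gives
$$\int_0^tw\,g_\varepsilon^{F_j}(Z)\,ds=L_t\,\langle g^{F_j}_\varepsilon,\phi\rangle+\int\phi(x)\,g^{F_j}_\varepsilon(x)\,(L^x_t-L_t)\,dx.$$
Hence, by Lemma 3.1 and (2.6),
$$\mathbb E\Big|\int_0^tu\,p_\varepsilon(Z)\,ds-L_t\langle g^{F_j}_\varepsilon,\phi\rangle\Big|\le c\delta+c\int|\phi\,g_\varepsilon^{F_j}|\,|x|^{1/2}dx.$$
The last integrand is dominated by $C|\phi(x)||x|^{-1/2}$. Letting $\varepsilon\to0$, we obtain
$$\mathbb E\Big|\alpha\int_0^tu\,dL-KL_t\Big|\le c\delta,$$
uniformly in $t\le T$. The other terms of (1.3) have $L^1(P)$-norm at most $c(\|u\|_{\mathbb L}+\|u\|_{\mathbb L}^2)\le c\delta$, uniformly in $t\le\infty$. Now let $\delta\to0$. □

**Theorem 4.3.** *Suppose $\theta_*=0$. Then for every $K>0$ there are $v_n\in\mathcal A$ satisfying (4.1). In particular $V=\infty$ and NUPBR fails.*

Proof. Combine Lemma 2.1(i) and Lemma 4.2 with $F=I$. Then $J(v_n)\to K\,\mathbb E[L_T]$ and $X_n(\infty)\to e^{KL_T}$ in probability. Since $P(L_T>0)>0$ and $K$ is arbitrary, both conclusions follow. □

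**Corollary 4.4.** *In the model (1.1)–(1.3), for every delay law $\rho$,*
$$V<\infty\iff\text{NUPBR holds}\iff\theta_*>0.$$

## 5 Explicit delay distributions

Let $\tau,\tau'$ be independent with law $\rho$, and put
$$\theta_0=\min\operatorname{supp}\rho,\qquad\theta_1=\Big(\mathbb E\Big[\Big(\frac{\tau+\tau'}2\Big)^{-1/2}\Big]\Big)^{-2}.$$

**Theorem 5.1.** *(i) We have $\theta_0\le\theta_*\le\theta_1\le\mathbb E[\tau]$, and $\theta_*=\mathbb E[\tau]$ only if $\tau$ is constant.*

*(ii) If $\rho$ is infinitely divisible, or has a density which is nonincreasing on $(\theta_0,\infty)$, then $\theta_*=\theta_0$.*

*(iii) If $\rho$ has an atom of mass $q>1/2$, then $\theta_*\ge(2q-1)^4\theta_1$.*

Proof. (i) Shifting a law by $\theta_0$ leaves $O$ unchanged and multiplies $I$ by $e^{-\theta_0z}$. Together with $O\le1$ this gives $\hat\rho(\lambda)\le I(\lambda)\le e^{-\theta_0\lambda}$. Also
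$$\int\hat\rho(\xi^2/2)^2d\xi=\mathbb E\int e^{-\xi^2(\tau+\tau')/2}d\xi=\sqrt{\pi/\theta_1}.$$
This proves the first two inequalities. The rest is Jensen's inequality for the strictly convex function $s^{-1/2}$.

(ii) We may assume $\theta_0=0$, and must show that $I=1$. If $\rho$ is infinitely divisible, then $-\ln\hat\rho(z)=\int(1-e^{-zs})\nu(ds)$, where $\nu$ is its Lévy measure. Since
$$\frac1\pi\int_{\mathbb R}\frac{\lambda(1-\cos\omega s)}{\lambda^2+\omega^2}\,d\omega=1-e^{-\lambda s},$$
formula (1.4) and Tonelli's theorem give $O=\hat\rho$.

A nonincreasing density is a mixture of uniform densities on intervals $(0,s)$. So $z\hat\rho(z)$ is a mixture of the functions $(1-e^{-zs})/s$, and it has positive real part. Hence $\hat\rho=(z\hat\rho)/z$ has a square root in $\mathcal H$ with positive real part. That square root is outer, and so is $\hat\rho$.

(iii) Here $|\hat\rho(i\omega)|\ge2q-1$, so $I(\lambda)\le\hat\rho(\lambda)/(2q-1)$. □

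By (ii), $\theta_*=0$ for the uniform law on $(0,D)$, for gamma laws, and for lognormal laws, which are infinitely divisible by Thorin [T].

**Theorem 5.2.** *Let $\rho$ have density proportional to $s^{a-1}(D-s)^{b-1}$ on $(0,D)$, where $a,b,D>0$. Then $I(\lambda)\asymp\lambda^{-(a-b)^+}$ for $\lambda\ge1$. Consequently*
$$\theta_*>0\iff a-b>\tfrac14.$$
*If $a-b\le\frac14$, then for any $\delta>0$ the strategies in (4.1) can be chosen so that all positions are closed by time $T+D+\delta$.*

Proof. Put $\kappa=\min(a,b)$. We have $\hat\rho(\lambda)\asymp\lambda^{-a}$ for $\lambda\ge1$. Since $\hat\rho(z)={}_1F_1(a;a+b;-Dz)$, the standard expansion [NIST, 13.7.2] gives
$$\hat\rho(i\omega)=c_1(i\omega)^{-a}(1+o(1))+c_2e^{-i\omega D}(-i\omega)^{-b}(1+o(1)),\qquad|\omega|\to\infty,$$
with $c_1,c_2>0$. Thus $|\hat\rho(i\omega)|\le c|1+i\omega|^{-\kappa}$. When $a\ne b$, a matching lower bound holds for large $|\omega|$.

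The Poisson integral of $\ln|1+i\omega|$ at $\lambda$ is $\ln(1+\lambda)$, and $\ln|\hat\rho(i\omega)|$ is locally integrable. So (1.4) gives $O(\lambda)\le c\lambda^{-\kappa}$ for $\lambda\ge1$, with a matching lower bound when $a\ne b$. This proves the estimate for $I$, using $I\le1$ when $a=b$. The integral (1.5) therefore converges exactly when $4(a-b)>1$.

For the last statement put $n=\lfloor\kappa\rfloor+1$, $s=n-\kappa\in(0,1]$ and $h(t)=t^{s-1}1_{(0,\delta/2)}(t)$. Then $\hat h(\lambda)\asymp\lambda^{-s}$ for $\lambda\ge1$. Splitting the integral at $1/|\omega|$ and integrating by parts gives $|\hat h(i\omega)|\le c|\omega|^{-s}$.

Let $\psi_j$ be a smooth probability density supported in $(0,\delta/(2j))$, and put $f_j=c_0\,\psi_j^{(n)}*h$. For small $c_0>0$ the functions $F_j=c_0z^n\hat\psi_j\hat h\hat\rho\in\mathcal H$ are bounded by $2$ on the imaginary axis, and hence on $\mathbb C_+$. Their pointwise limit satisfies $F(\lambda)\asymp\lambda^{\kappa-a}$ for $\lambda\ge1$, so Lemma 4.2 applies. Since $f_j$ is supported in $[0,\delta]$, the resulting portfolios vanish after $T+\delta+D$. □

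**Example 5.3.** Let $\rho$ have density $2s$ on $(0,1)$. The transform of the reversed density $2(1-s)$ has the same modulus on the imaginary axis, and it is outer by the proof of Theorem 5.1(ii). Hence
$$I(z)=\frac{1-(1+z)e^{-z}}{z-1+e^{-z}},$$
and NUPBR holds although arbitrarily short delays occur. The gamma density $se^{-s}$ gives a stochastically longer delay, because its distribution function is at most $s^2/2$. Yet for that delay NUPBR fails.

## 6 The Lévy case

In this section $Y$ is an $\mathbb F$-Lévy process with $\mathbb E[e^{i\xi Y(t)}]=e^{-t\Psi(\xi)}$ and
$$\int_{\mathbb R}\frac{d\xi}{1+\operatorname{Re}\Psi(\xi)}<\infty.\tag{6.1}$$
Then $Z(t)$ has a continuous density $\pi_t\le\frac1{2\pi}\int e^{-t\operatorname{Re}\Psi}d\xi$. It follows that $\operatorname{Re}\Psi$ is positive for $\xi\ne0$ and bounded away from $0$ for $|\xi|\ge1$. Also, $h=\int_0^T\pi_t\,dt$ is bounded and continuous.

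The resolvent density is bounded and continuous as well. By [Be, Section II.5 and Proposition V.2], $\frac1{2\varepsilon}\int_0^t1_{\{|Z|<\varepsilon\}}ds$ converges to a continuous local time $L_t$, uniformly on $[0,T]$ in $L^2(P)$. Since $p_\varepsilon$ is a mixture of these kernels, (2.7) remains true in $L^1(P)$, and $\mathbb E[L_T]=h(0)$. We use this $L$ in (1.1).

**Theorem 6.1.** *Assume (6.1) and $\mathbb E[L_T]>0$. Then*
$$V<\infty\iff\int_{\mathbb R}|I(\Psi(\xi))|^2d\xi<\infty.$$

Proof. Now let $g^F$ denote the real distribution with Fourier transform $F\circ\Psi$, and put $g^F_\varepsilon=p_\varepsilon*g^F$. Let $\|F\|_\infty\le2$, $w\in\mathbb L$ and $u=\mathcal T_Fw$. We first show that
$$\Big|\mathbb E\int_0^T\big[u\,p_\varepsilon(Z)-w\,g^F_\varepsilon(Z)\big]dt\Big|\le c\|w\|_{\mathbb L}.\tag{6.2}$$
The process $e^{i\xi Z(t)}+\Psi(\xi)\int_0^te^{i\xi Z}ds$ is a martingale. So (2.5) gives, for $\xi\neq0$,
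$$\mathbb E\int_0^T\big[u-F(\Psi(\xi))w\big]e^{i\xi Z}dt=-\mathbb E\big[\Phi_T(\Psi(\xi))\,e^{i\xi Z(T)}\big].$$
Integrate against $(2\pi)^{-1}e^{-\varepsilon\xi^2/2}d\xi$. The left side shows that $|\xi|\le1$ contributes at most $c\|w\|_{\mathbb L}$. By (2.4), the rest equals $-\mathbb E\int_0^\infty\bar u_T(r)k_r(Z(T))\,dr$, where
$$k_r(x)=\frac1{2\pi}\int_{|\xi|>1}e^{i\xi x-\varepsilon\xi^2/2-r\Psi(\xi)}d\xi.$$
By Plancherel's theorem,
$$\mathbb E\int_0^\infty k_r(Z(T))^2dr\le\frac{\|\pi_T\|_\infty}{4\pi}\int_{|\xi|>1}\frac{d\xi}{\operatorname{Re}\Psi(\xi)}<\infty.$$
The Cauchy–Schwarz inequality now gives (6.2).

*Sufficiency.* Put $A=I\circ\Psi$ and suppose $A\in L^2$. Then $\mathbb E\int_0^Tg_\varepsilon^I(Z)^2dt\le\|h\|_\infty\|g^I\|^2$. So (2.2) and (6.2) give
$$\Big|\mathbb E\int_0^Tu\,dL\Big|\le c\|u\|_{\mathbb L}\qquad\text{for all }v\in\mathcal A.\tag{6.3}$$
Hence $J(v)\le c\|u\|_{\mathbb L}-\sigma^2\|u\|^2_{\mathbb L}/2$, and $V<\infty$.

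*Necessity.* Suppose $V<\infty$. Maximizing $J(sv)$ over $s\in\mathbb R$ gives (6.3). Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$, supported where $h>0$. For $\phi\in C_c^\infty(\mathbb R)$ put
$$w(t)=1_{(0,T]}(t)\,(\chi\phi/h)(Z(t-)),\qquad v=f_j*w,$$
with $f_j$ from Lemma 2.1. Then $v\in\mathcal A$ and $\|w\|_{\mathbb L}\le c\|\phi\|$. Apply (6.2) with $F=F_j$ together with (6.3). Letting $\varepsilon\to0$ and then $j\to\infty$ gives $|\langle g^I,\chi\phi\rangle|\le c\|\phi\|$.

Thus $\chi g^I\in L^2$. Taking Fourier transforms, $\varphi*A\in L^2$ for a Schwartz function $\varphi$ with integral $\chi(0)=1$. It remains to prove that
$$\|A(\cdot+\eta)-A\|\le c(1+|\eta|),\tag{6.4}$$
since then $A-\varphi*A\in L^2$ by Minkowski's inequality.

The Schwarz lemma and $|I|\le1$ give $|I(z')-I(z)|\le2|z'-z|/\operatorname{Re}z$ on $\mathbb C_+$. The Lévy–Khintchine formula and the Cauchy–Schwarz inequality give
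$$|\Psi(\xi+\eta)-\Psi(\xi)-\Psi(\eta)|\le2\sqrt{\operatorname{Re}\Psi(\xi)\operatorname{Re}\Psi(\eta)}.$$
So for $|\eta|\le1$ and $|\xi|\ge2$,
$$|A(\xi+\eta)-A(\xi)|\le c\,(1+\operatorname{Re}\Psi(\xi))^{-1/2}.$$
By (6.1) this proves (6.4) for $|\eta|\le1$. The general case follows from the triangle inequality. □

**Corollary 6.2.** *If $Y$ is symmetric stable with index $p\in(1,2]$ and $\rho$ is as in Theorem 5.2, then $V<\infty$ if and only if $a-b>1/(2p)$.*

Theorem 6.1 concerns the value only. We do not claim its equivalence with NUPBR when $Y$ has jumps.

## 7 Appendix

We collect the classical facts used above. See Garnett [G, Chapters I–II] and Hoffman [H, Chapters 5, 7 and 8].

1. *Paley–Wiener.* The Laplace transform maps $L^2(\mathbb R_+;\mathbb C)$ onto the Hardy space $H^2(\mathbb C_+)$, and $2\pi\|f\|^2=\int|\hat f(i\omega)|^2d\omega$. A bounded analytic function $F$ has boundary values a.e., whose essential supremum in modulus is $\|F\|_\infty$.

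2. *Outer functions.* Let $q\ge0$ be even and bounded, with $\int|\ln q|(1+\omega^2)^{-1}d\omega<\infty$. Then
$$Q(z)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{z\ln q(\omega)}{z^2+\omega^2}\,d\omega\Big)\tag{7.1}$$
belongs to $\mathcal H$, and $|Q(i\omega)|=q(\omega)$ a.e. It is called the outer function with modulus $q$. Every function in $\mathcal H$ with positive real part is outer.

3. *Factorization.* If $0\not\equiv F\in\mathcal H$, then $q(\omega)=|F(i\omega)|$ satisfies these conditions. The quotient $F/Q$ is *inner*: it belongs to $\mathcal H$ and has modulus $1$ a.e. on the imaginary axis.

4. *Beurling's theorem* (in the half-plane form due to Lax). If $Q\in\mathcal H$ is outer, then $QH^2$ is dense in $H^2$.

5. *Maximal inequality.* Put $\mathcal Mf(s)=\sup_{r>0}r^{-1}\int_s^{s+r}|f|$. Then $\|\mathcal Mf\|\le C\|f\|$. For nonincreasing $k\ge0$ we have $\int_0^\infty|f(s+r)|k(r)dr\le\mathcal Mf(s)\int_0^\infty k(r)dr$.
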